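# Aggregate Estimation Over Dynamic Hidden Web Databases Whose Owner Reads the Query Log

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregates over a changing hidden web database can be tracked cheaply by reissuing earlier search queries. Reissuing, however, shows the database owner which tuples are being monitored. We ask how much of its benefit survives when the owner reads the query log and edits the database in response. Suppose the tracker has $G$ queries per round, a fraction $\delta$ of the database changes per round for ordinary reasons, and the owner makes $b$ targeted edits per round. For large databases we determine the optimal tracking error up to absolute constants, for all values of these parameters. It is unaffected up to $b\approx\sqrt{\delta G}$. It then grows as $(\delta b/G^2)^{1/3}$ times an explicit logarithm, until it reaches the error of restarting with a moving average. The lower bound holds for arbitrary adaptive conjunctive queries.

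## 1. Introduction

In this paper we study aggregate tracking over a web database that reacts to being tracked.

**Hidden Web Databases:** A hidden database answers a conjunctive search query with at most $k$ matching tuples. Random *drill downs* through a tree of such queries give unbiased estimates of COUNT and SUM [4]. Liu, Thirumuruganathan, Zhang and Das [10] extended this approach to databases that change from round to round. Their baseline, RESTART-ESTIMATOR, draws new drill downs each round. Their REISSUE-ESTIMATOR repeats old ones, and their RS-ESTIMATOR mixes the two kinds.

**Problem Motivations:** One application given in [10] is checking a size announced by an owner who may wish to inflate it. That owner also receives every query the tracker sends. It could leave expired listings online in exactly the places the tracker revisits, and so move the estimate while barely changing the database. The analysis in [10] takes updates to be independent of the queries and does not cover this behavior. So *should one reissue or restart when the owner is watching?*

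**Challenges:** Reissuing reduces variance by returning to places already seen, and those are the places the owner knows about. An owner with $b$ edits per round can eventually alter a fraction $b/G$ of everything the tracker has seen. One might therefore expect any use of reissued queries to incur an error of order $b/G$.

**Outline of Technical Results:** This expectation is wrong. Let $b_{\rm lo}=\sqrt{\delta G}$ and $b_{\rm hi}=\min\{G,\sqrt G/\delta\}$. In the model of §2, with the aggregate scaled to $[0,1]$, the optimal expected error has the following order.

| Edits per round | Optimal error |
|---|---|
| $b\le b_{\rm lo}$ | $\sqrt{\delta/G}\,\bigl(1+\ln(1/\delta)\bigr)$ |
| $b_{\rm lo}\le b\le b_{\rm hi}$ | $(\delta b/G^2)^{1/3}\bigl(1+\ln(b_{\rm hi}/b)\bigr)$ |
| $b\ge b_{\rm hi}$ | $\min\{(\delta/G)^{1/3},\,G^{-1/2}\}$ |

For example, take $\delta=1/G$ and $b=\sqrt G$. Both the altered fraction $b/G$ and the error of RESTART-ESTIMATOR are of order $G^{-1/2}$. A moving average of restarts achieves $G^{-2/3}$. The optimum is $G^{-5/6}\ln G$.

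Our contributions are as follows.

- We develop POOL-ESTIMATOR, which attains these rates even if the owner knows all of the tracker's past random choices (Theorem 3.1).
- We prove a matching lower bound, including the logarithm, for all trackers (Theorem 4.1).
- We show that old queries are essential. A tracker that reissues only the previous round's queries is no better than a moving average of restarts once $b\ge\delta G$ (Theorem 4.2).

**Paper Organization:** §2 defines the problem, §3 develops POOL-ESTIMATOR, and §4 proves the lower bounds. §5 discusses variations of the model, §6 reviews related work, and §7 concludes.

## 2. Motivation

We first model the database and its owner, and then state the objective.

### 2.1 Model of Dynamic Hidden Web Databases

**Database and Query Interface:** We use the top-$k$ interface and round-update model of [10]. A query *overflows* if more than $k$ tuples match it, in which case the $k$ highest-ranked ones are returned. The tracker may issue $G\ge2$ queries per round.

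Fix a level of the query tree, that is, the queries that assign values to a fixed initial list of attributes. Call its $N$ nodes *cells*. They partition the database, and we assume that no cell overflows. A drill down can then be replaced by one query to a cell, which we call a *probe*.

For a COUNT or SUM aggregate, let $x_t(i)\in[0,1]$ be its scaled value over cell $i$ in round $t$. For COUNT, this is the number of tuples divided by $k$. We write $\langle g\rangle=\frac1N\sum_i g(i)$. The quantity to be tracked is $Q_t=\langle x_t\rangle$.

**Updates:** The contents of the database are $x_t=y_t+z_t$, with the following two parts.

- The *organic* part $y_t\in[0,1]^N$ is any fixed or random sequence satisfying
$$E\|y_t-y_{t-1}\|_1\le\delta N,\qquad 0<\delta\le1.\tag{1}$$
- The *owner's* part starts at $z_0=0$. The owner chooses $z_t$ before the queries of round $t$, keeping $x_t\in[0,1]^N$ and satisfying
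$$E\|z_t-z_{t-1}\|_1\le b.\tag{2}$$

The owner may use the entire sequence $y$, its own random coins, and all queries, outputs and coins of the tracker from earlier rounds. The sequence $y$ and the owner's coins are jointly independent of the tracker's coins.

One unit in (2) is an *edit*. For COUNT it amounts to $k$ tuples, the most that one query can return. An *admissible environment* is a database and an owner satisfying these conditions.

### 2.2 Objectives of Aggregate Estimation

The tracker knows $\delta$ and $b$, and outputs $\tilde Q_t$ in each round. Let $\epsilon^*$ be the infimum over trackers of the worst value of $E|\tilde Q_t-Q_t|$ over admissible environments and rounds $t>16/\delta$. Our lower bound permits any longer warm-up as well.

Let $\beta$ be the point of $[b_{\rm lo},b_{\rm hi}]$ nearest to $b$, and put
$$\gamma=\Bigl(\frac{\delta\beta}{G^2}\Bigr)^{1/3},\quad \kappa=\Bigl(\frac{\beta^2}{\delta G}\Bigr)^{1/3},\quad u=\max\Bigl\{1,\frac\gamma\delta\Bigr\},\quad v=\frac1{\delta\kappa},\quad \Lambda=\frac vu .$$
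Here $u$ and $v$ will be the shortest and longest relevant time scales, and $\gamma$ the error contributed by each scale. Direct substitution gives
$$\kappa\ge1,\qquad \gamma^2=\frac{\delta\kappa}{G}=\frac1{Gv},\qquad G\kappa\gamma=\beta,\qquad \Lambda=\min\Bigl\{\Bigl(\frac{\sqrt G}{\delta\beta}\Bigr)^{2/3},\frac G\beta\Bigr\}.\tag{3}$$
In particular $1\le(b_{\rm hi}/\beta)^{2/3}\le\Lambda\le b_{\rm hi}/\beta$. Since $\delta^{-1/2}\le b_{\rm hi}/b_{\rm lo}\le\delta^{-3/2}$, the table in §1 says precisely that
$$\epsilon^*=\Theta\bigl(\gamma(1+\ln\Lambda)\bigr).$$

## 3. POOL-ESTIMATOR

We start with two attacks on the existing estimators. We then describe the ideas that defeat them, and give the algorithm and its analysis.

### 3.1 Problem of REISSUE- and RS-ESTIMATOR

**Example 1 (A fixed sample):** Suppose every cell is half full and there is no organic change. REISSUE-ESTIMATOR probes the same $G$ cells forever. For any $b>0$, the owner eventually fills them all. The estimate is then $1$, while the truth is $1/2+O(G/N)$.

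**Example 2 (A rotating sample):** In round 2, RS-ESTIMATOR gives some weight $\omega$ to its old estimate plus the average change in the reissued cells. Suppose the $G$ cells of round 1 have room, and the owner adds $b/G$ to each. Whichever cells are reissued, the estimate moves by $\omega b/G$. The variance of the observed changes is unaffected, so the bootstrapping phase has no reason to lower $\omega$.

### 3.2 Key Ideas of POOL-ESTIMATOR

**Diluting the Edits:** To measure the change over $w$ rounds, we use a *pool* of the cells first drawn during a longer period of $\kappa w$ rounds. The owner may have altered a fraction $b/G$ of this pool. But within $w$ rounds it can *change* the pool's average by only about $bw/(G\kappa w)=b/(G\kappa)$. We therefore compare two averages of the same pool, so that all earlier edits cancel.

**Using Old Answers as Baselines:** The pool is too large to reread, so we sample it at both times and subtract from each answer that cell's first answer. These baselines also cancel in expectation. Their purpose is to cut the variance of a sample to about $\delta\kappa w$. With $Gw$ samples the noise is about $\sqrt{\delta\kappa/G}$. Balancing this against $b/(G\kappa)$ gives the values of $\kappa$ and $\gamma$ in §2.2.

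**Combining Time Scales:** As in dynamic trace estimation [13], we add up differences at geometrically growing scales. We take differences of window averages, which lets the probes be spread evenly over the rounds.

### 3.3 Algorithm POOL-ESTIMATOR

Set
$$n=\lfloor G/2\rfloor,\quad K=\lceil\kappa\rceil,\quad J=\lceil\log_2\Lambda\rceil,\quad w_j=2^j\lceil u\rceil,\quad \ell_j=Kw_j .$$
Then $n\ge G/3$, $\;v\le w_J\le4v$, and $\sum_{j<J}\ell_j\le Kw_J\le 8/\delta$.

> **Algorithm 1: POOL-ESTIMATOR, round $s$**
>
> 1. Probe $n$ independent uniformly random cells. For each such *draw* $f$, store its cell $i_f$, its round $r_f=s$, and the answer.
> 2. If $J\ge1$, perform $n$ independent *reissues*, each as follows.
>    - Choose a label $j$ uniformly from $\{0,\dots,J-1\}$. Skip this reissue if $s\le3\ell_j$.
>    - Choose $f$ uniformly from the draws of rounds $s-3\ell_j,\dots,s-1$.
>    - Probe $i_f$ and store $j$, $f$ and $\Delta_s(f)=x_s(i_f)-x_{r_f}(i_f)$.
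> 3. Output the estimate (4) with $t=s$.

For a target round $t$, define the following.

- $F$ is the average answer of the draws in the last $w_J$ rounds.
- $I_j$ is the set of rounds in $(t-2w_j,t]$. The sign $\sigma_j(s)$ is $+1$ on its later half and $-1$ on its earlier half.
- The pool $S_j$ consists of the $n\ell_j$ draws made in the $\ell_j$ rounds just before $I_j$.

The estimate is
$$\tilde Q_t=F+\sum_{j<J}C_j,\qquad C_j=\frac{3J}{2nw_j}\sum_{s\in I_j}\sigma_j(s)\sum_{\substack{\text{reissues in round }s\\ \text{with label }j\text{ and }f\in S_j}}\Delta_s(f).\tag{4}$$
For $t>16/\delta$, all these rounds exist and no reissue needed in (4) is skipped. When $J=0$, the algorithm is a moving average of restarts.

### 3.4 Theoretical Analysis

**Theorem 3.1.** *Let $N\ge\max\{(G/\delta)^{3/2},\,b/\delta\}$. In every admissible environment and every round $t>16/\delta$, POOL-ESTIMATOR satisfies*
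$$E|\tilde Q_t-Q_t|\le(14J+10)\,\gamma .$$

*Proof.* Let $\bar Q_j$ be the average of $Q_s$ over the last $w_j$ rounds. For a sequence of vectors $g$, put
$$H_jg=\frac1{2w_j}\sum_{s=t-w_j+1}^{t}(g_s-g_{s-w_j}).$$
Then $\bar Q_j-\bar Q_{j+1}=\langle H_jx\rangle$. The entries of $H_jy$ and $H_jz$ are at most $1/2$ and $1$ in absolute value, respectively. By (1) and (2),
$$E\|H_jy\|_1\le w_j\delta N/2,\qquad E\|H_jz\|_1\le w_jb/2.\tag{5}$$

Write $\langle g\rangle_j$ for the average of $g(i_f)$ over $f\in S_j$, and let $M=\sum_{j<J}(C_j-\langle H_jx\rangle_j)$. Telescoping gives
$$\tilde Q_t-Q_t=(\bar Q_0-Q_t)+(F-\bar Q_J)+\sum_{j<J}\bigl(\langle H_jy\rangle_j-\langle H_jy\rangle\bigr)+\sum_{j<J}\bigl(\langle H_jz\rangle_j-\langle H_jz\rangle\bigr)+M .$$
We bound the five terms in order. By "the past" at round $s$ we mean $y$, the owner's coins, and the tracker's coins from earlier rounds. The past determines $x_s$.

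*The shortest window.* We have $E|Q_s-Q_{s-1}|\le\delta+b/N\le2\delta$. Hence $E|\bar Q_0-Q_t|\le\delta(w_0-1)\le\gamma$.

*The draws.* Given the past, the answers to the draws of round $s$ are independent, with mean $Q_s$ and variance at most $1/4$. So $F-\bar Q_J$ is an average of martingale differences, and
$$E(F-\bar Q_J)^2\le\frac1{4nw_J}\le\frac{3}{4Gv}\le\gamma^2 .$$

If $J=0$ the proof is complete. Otherwise $\Lambda>1$, so $\beta<b_{\rm hi}$ and therefore $b\le\beta\le G$.

*Organic change in the pools.* Given $y$, the cells of $S_j$ are independent and uniform. By (5),
$$E\bigl(\langle H_jy\rangle_j-\langle H_jy\rangle\bigr)^2\le\frac{E\langle(H_jy)^2\rangle}{n\ell_j}\le\frac{\delta}{4nK}\le\gamma^2 .$$
The third term thus contributes at most $J\gamma$.

*Edits in the pools.* Let $R_j$ be the number of draws in $S_j$ that repeat the cell of an earlier draw in $S_j$. Then $ER_j\le(n\ell_j)^2/(2N)$. Whatever the owner does,
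$$n\ell_j\,|\langle H_jz\rangle_j|\le\|H_jz\|_1+R_j .$$
By (5) and (3),
$$E\bigl|\langle H_jz\rangle_j-\langle H_jz\rangle\bigr|\le\frac b{2nK}+\frac{n\ell_j}{2N}+\frac{w_jb}{2N}\le\frac32\gamma+\frac{G\ell_j}N .$$
Moreover $\sum_{j<J}G\ell_j/N\le8G/(\delta N)\le8\sqrt{\delta/G}\le8\gamma$. The fourth term contributes at most $(\frac32J+8)\gamma$.

*The reissues.* Let $s\in I_j$. The pool $S_j$ is determined by the past. All its draws lie in rounds $s-3\ell_j,\dots,s-1$, because $w_j\le\ell_j$. A reissue in round $s$ therefore chooses label $j$ and a given $f\in S_j$ with probability $1/(3Jn\ell_j)$. Given the past, the contribution of round $s$ to $C_j$ has mean
$$\frac{\sigma_j(s)}{2w_j}\Bigl(\langle x_s\rangle_j-\frac1{n\ell_j}\sum_{f\in S_j}x_{r_f}(i_f)\Bigr).$$
The signs sum to zero over $I_j$, so these means sum to $\langle H_jx\rangle_j$. Thus $M$ is a sum of martingale differences, one per reissue. Each reissue contributes to at most one $C_j$. Bounding conditional variances by conditional second moments gives
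$$EM^2\le\sum_{j<J}\frac{3J}{4nw_j^2}\sum_{s\in I_j}V_{j,s},\qquad V_{j,s}=E\,\frac1{n\ell_j}\sum_{f\in S_j}\Delta_s(f)^2.\tag{6}$$

Since $|\Delta_s(f)|\le1$,
$$\Delta_s(f)^2\le|y_s(i_f)-y_{r_f}(i_f)|+|z_s(i_f)-z_{r_f}(i_f)| .$$
The first summand has expectation at most $3\ell_j\delta$. The second, summed over $f\in S_j$, is at most $2R_j$ plus the total number of edits in the $3\ell_j$ rounds ending at $s$. Hence
$$V_{j,s}\le3\delta\ell_j+\frac{n\ell_j}N+\frac{3b}n\le13\,\delta\ell_j .$$
The last step uses $n/N\le\delta$ and $b/n\le3\kappa\gamma\le3K\delta w_0\le3\delta\ell_j$. Substituting into (6),
$$EM^2\le\frac{39J^2\delta K}{2n}\le117J^2\gamma^2 ,$$
so $E|M|\le11J\gamma$. Adding the five bounds proves the theorem. ∎

## 4. Key Question: Can Any Tracker Do Better?

A tracker could choose its queries adaptively, use other conjunctions, or try to detect the edits. We show that none of this improves the order of the error. We construct one family of hard environments and use it for both lower bounds. The aggregate is COUNT(\*), and the owner's part $z$ is always nonnegative.

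### 4.1 A Family of Hard Environments

**The Database:** There are two attributes, $A_1\in\{1,\dots,N\}$ and $A_2\in\{1,\dots,k\}$. Cells are the values of $A_1$. Each cell holds either all of its $k$ possible tuples or none, so $x_t(i)$ is a bit.

The first $k+1$ cells are always full, and their tuples come first in a fixed ranking. A query that does not specify $A_1$ overflows and always returns the same answer. Any other query is determined by one bit $x_t(i)$. We may therefore assume that the tracker only probes the remaining cells, and never probes a cell twice in a round.

**The Null Environment:** Fix $0<\lambda\le\delta/2$. In $\mathcal E_0$, each remaining cell starts as a fair random bit. In every round, independently, it is filled with probability $\lambda/2$, emptied with probability $\lambda/2$, and otherwise left alone. The owner does nothing.

**The Alternatives:** Fix an integer $W\ge1$ with $\lambda W\le1$. For $0\le a<W$, fix numbers $0<\theta_a\le\lambda/4$ and $m_a\ge0$. For $\tau\ge W$, the environment $\mathcal E_\tau$ differs from $\mathcal E_0$ as follows.

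- In round $\tau-a$, the probability of filling a cell drops to $\lambda/2-\theta_a$. With probability $\theta_a$, a *marked* event empties its organic part.
- In that round, a cell is *watched* if it was probed at most $m_a$ rounds earlier. If a marked event hits a watched cell, the owner supplies all its tuples, setting $z(i)=1$. The owner resets $z(i)$ to $0$ at the next event of any other kind in that cell.
- After round $\tau$ nothing changes.

So the database shrinks shortly before $\tau$, and the owner conceals this in recently probed cells.

A probe has *lag* $\ell$ if its cell was last probed $\ell$ rounds earlier. A first probe has lag $\infty$. For a probe of lag $\ell$ in round $\tau-a$, the unconcealed drift since the previous probe is
$$d(a,\ell)=\sum\bigl\{\theta_{a'}:\ a\le a'<\min(a+\ell,W),\ \ a+\ell-a'>m_{a'}\bigr\}.$$
Let $\mathrm{KL}_\tau$ be the Kullback–Leibler divergence $\mathrm{KL}(P_0\|P_\tau)$, where $P_0$ and $P_\tau$ are the laws of the tracker's coins and observations through round $\tau$ in $\mathcal E_0$ and $\mathcal E_\tau$. Put $\Gamma=\sum_a\theta_a$.

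**Lemma 4.1.**

1. *If $Gm_a\theta_a\le b/2$ for all $a$, then $\mathcal E_0$ and $\mathcal E_\tau$ are admissible.*
2. *With expectation taken in $\mathcal E_0$, and the sum taken over all probes through round $\tau$,*
$$\mathrm{KL}_\tau\le16\,E_0\sum_{\rm probes}\frac{d(a,\ell)^2}{\min\{1,\lambda\ell\}}.$$
3. *Suppose $\mathrm{KL}_\tau\le1/8$ and $N$ is sufficiently large in terms of $k,G,\tau,\Gamma$. Then in $\mathcal E_0$ or in $\mathcal E_\tau$, we have $|\tilde Q_\tau-Q_\tau|\ge\Gamma/16$ with probability at least $1/3$.*

*Proof.* (1) An organic bit changes with probability at most $\lambda$, which gives (1). In round $\tau-a$ at most $Gm_a$ cells are watched. So the expected number of coordinates of $z$ raised in that round is at most $b/2$. The expected number equal to $1$ is then never more than $Wb/2$. Each is reset in a given round with probability at most $\lambda$. The expected number of edits per round is at most $b/2+\lambda Wb/2\le b$.

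(2) In $\mathcal E_\tau$, the displayed bit $x(i)$ of a watched cell makes the same transition as in $\mathcal E_0$. For an unwatched cell in round $\tau-a'$, probability $\theta_{a'}$ moves from "set to 1" to "set to 0".

Whether a cell is watched is determined by the tracker's history, and each probe reveals one coordinate. By induction, the displayed bits are conditionally independent given that history. Each follows the above transitions from its last observed value, or from its initial fair bit.

Let $p_0$ and $p_\tau$ be the conditional probabilities that the next probe returns $1$ in the two environments, given the same history. Their difference is the sum defining $d(a,\ell)$, with each term multiplied by $(1-\lambda)^{a'-a}$. Hence $|p_0-p_\tau|\le d(a,\ell)$.

An event sets the bit to either value with conditional probability at least $1/4$. Therefore
$$\min\{p_\tau,1-p_\tau\}\ge\tfrac14\bigl(1-(1-\lambda)^\ell\bigr)\ge\tfrac18\min\{1,\lambda\ell\}.$$
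This also holds for $\ell=\infty$, since the initial bit is fair. The divergence between the two answers is at most $(p_0-p_\tau)^2/(p_\tau(1-p_\tau))$. The chain rule now gives the claim.

(3) At most $G\tau$ cells have $z_\tau(i)\ne0$, and the organic bits are independent. So as $N\to\infty$, uniformly over trackers, $Q_\tau$ converges in probability to $1/2$ in $\mathcal E_0$ and to $1/2-\sum_a(1-\lambda)^a\theta_a$ in $\mathcal E_\tau$. The limits differ by at least $\Gamma/4$, because $(1-\lambda)^{1/\lambda}\ge1/4$.

We finish with Le Cam's two-point argument [12]. By Pinsker's inequality, $P_0$ and $P_\tau$ have total variation distance at most $1/4$. In one of the two environments, $\tilde Q_\tau$ therefore falls on the wrong side of the midpoint of the limits with probability at least $3/8$. It is then at least $\Gamma/8$ from the correct limit. Take $N$ large enough that $Q_\tau$ is within $\Gamma/16$ of its limit with probability at least $23/24$. ∎

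### 4.2 Theoretical Analysis

**Theorem 4.1.** *Fix $k,G,\delta,b$ and $T_0$, and let $N$ be sufficiently large. For every tracker there are an admissible environment and a round $\tau>T_0$ such that, with probability at least $1/3$,*
$$|\tilde Q_\tau-Q_\tau|\ge\gamma(1+\ln\Lambda)/6400 .$$

*Proof.* Put $c=1/100$, $\lambda=\delta/2$, $W=\lceil v\rceil$ and $w=\lceil u\rceil$. Choose
$$\theta_a=\frac{c\gamma}{a+w},\qquad m_a=\begin{cases}\kappa(a+w)&\text{if }b\ge b_{\rm lo},\\0&\text{if }b<b_{\rm lo}.\end{cases}$$
As $\tau$ approaches, the drift speeds up and the owner watches fewer cells, so its effort stays level.

We have $\lambda W\le\delta v\le1$ and $\theta_a\le c\delta\le\lambda/4$. If $b\ge b_{\rm lo}$, then $\beta\le b$ and $Gm_a\theta_a=c\beta\le b/2$. The environments are thus admissible in both cases.

We claim that for every lag $\ell$,
$$\sum_{a\ge0}d(a,\ell)^2\le8c^2\gamma^2\min\{W,\ell/\kappa\}.\tag{7}$$
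Note that $\theta_a\le c\gamma/(a+1)$, and that for every integer $m\ge0$,
$$\sum_{a=0}^{m-1}\Bigl(\sum_{a'=a}^{m-1}\frac1{a'+1}\Bigr)^2=\sum_{i,j=1}^m\frac1{\max(i,j)}\le2m.\tag{8}$$
Taking $m=W$ gives the first bound in (7). For the second, let $\ell$ be finite.

- Suppose $b\ge b_{\rm lo}$. Every index $a'$ contributing to $d(a,\ell)$ satisfies $\ell>m_{a'}\ge\kappa(a'+1)$. Apply (8) with $m=\lfloor\ell/\kappa\rfloor$.
- Suppose $b<b_{\rm lo}$, so that $\kappa=1$. Split $d(a,\ell)$ into the terms with $a'<\ell$ and the rest. By (8), the squares of the first parts sum to at most $2\ell c^2\gamma^2$. The second part is at most $c\gamma\ell/\max(\ell,a+1)$, and these squares also sum to at most $2\ell c^2\gamma^2$. Now use $(p+q)^2\le2p^2+2q^2$.

This proves (7).

Choose an even $T$ with $T/2\ge\max\{T_0,W\}$, and sum Lemma 4.1(2) over $\tau\in(T/2,T]$. All the expectations are taken in the same environment $\mathcal E_0$. A given probe appears with a different value of $a$ for each $\tau$. By (7) and (3), its total contribution is at most
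$$128c^2\gamma^2\,\frac{\min\{W,\ell/\kappa\}}{\min\{1,\lambda\ell\}}\le128c^2\gamma^2\max\Bigl\{W,\frac1{\lambda\kappa}\Bigr\}\le256c^2\gamma^2v=\frac{256c^2}G .$$
There are at most $GT$ probes. Hence some $\tau$ has $\mathrm{KL}_\tau\le512c^2<1/8$. Finally,
$$\Gamma\ge c\gamma\ln(1+W/w)\ge c\gamma\ln(1+\Lambda/2)\ge c\gamma(1+\ln\Lambda)/4,$$
and Lemma 4.1(3) applies. ∎

Theorems 3.1 and 4.1 together give the main result.

**Corollary 4.1.** *For all $k\ge1$, $G\ge2$, $0<\delta\le1$, $b\ge0$ and all sufficiently large $N$, we have $\epsilon^*=\Theta(\gamma(1+\ln\Lambda))$, with absolute constants.*

Say that a tracker has *reach* $L$ if all its probes have lag at most $L$ or lag $\infty$. A tracker that reissues only the previous round's queries has reach $1$. Accidental repeats among random new cells have vanishing probability as $N\to\infty$ and can be ignored.

**Theorem 4.2.** *Fix $k,G,\delta,T_0$, $L\ge1$ and $b>0$, and put $\eta=\min\{\delta,\ b/(LG),\ G^{-1/2}\}$. Let $N$ be sufficiently large. Every tracker of reach $L$ has, in some admissible environment and some round $\tau>T_0$, error at least $(\eta/G)^{1/3}/384$ with probability at least $1/3$.*

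*Proof.* Take $W=\lfloor(G\eta^2)^{-1/3}\rfloor\ge1$, $\lambda=\eta/3$, $\theta_a=\eta/12$ and $m_a=L$. Then $\lambda W\le1$ and $Gm_a\theta_a\le b/12$, so the environments are admissible.

Fix $\tau>\max\{T_0,W\}$. For $\ell\le L$ we have $d(a,\ell)=0$. So only first probes in the last $W$ rounds contribute to Lemma 4.1(2), and
$$\mathrm{KL}_\tau\le16\,GW(\eta W/12)^2\le1/9 .$$
Also $\Gamma=\eta W/12\ge(\eta/G)^{1/3}/24$. Apply Lemma 4.1(3). ∎

For $b\ge\delta LG$, this is the error of restarting with a moving average. When $\delta=1/G$, a single edit per round forces error $\Omega(G^{-2/3})$ on every tracker of reach $1$. POOL-ESTIMATOR has error $O(G^{-1}\ln G)$ in the same setting.

## 5. System Design

### 5.1 Dimension 1: Query Model

The probes of POOL-ESTIMATOR depend on neither the answers nor the aggregate. One stored query log therefore serves every aggregate that satisfies §2.1 with the given $\delta$ and $b$, including aggregates specified afterwards. A trans-round difference $Q_t-Q_s$ between rounds past the warm-up is estimated with at most twice the error of Theorem 3.1.

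### 5.2 Dimension 2: Update Model

**Hard Limits on Edits:** Condition (2) bounds an expectation, so Theorem 3.1 also covers a hard limit of $b$ edits per round. Theorem 4.1 is stated for (2), but for $b\ge\ln(20/\delta)$ it does not rely on bursts.

To see this, note that with probability at least $0.9$ its owner raises at most $10cbW$ coordinates in total. Until that total is exceeded, the edits of a round are conditionally a sum of independent indicators with mean at most $11cb$. By the Chernoff bound they exceed $b$ with probability at most $(11ce)^b\le e^{-b}$. There are $W\le2/\delta$ such rounds. So with probability at least $1/3-1/5$, the tracker errs on a run in which no round has more than $b$ edits.

**Saved Edits:** The owner in $\mathcal E_\tau$ acts in only $W$ rounds, and $\tau$ can be arbitrarily late. If unused edits could be saved without limit, any $b>0$ would pay for the construction at $b_{\rm hi}$. Restarting with a moving average would then be optimal in the worst round.

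**Other Issues:** If cells overflow but each can be read completely with $g$ queries, Theorem 3.1 applies with $\lfloor G/g\rfloor\ge2$ in place of $G$. The theorem requires bounded cell values and organic updates that do not react to the owner's edits. The lower bounds concern large $N$, and a database small enough to recrawl quickly may be easier to track.

## 6. Related Work

**Aggregate Estimation over Hidden Web Databases:** The closest work is [10], which builds on the static estimator of [4]. Dasgupta et al. [5] take the owner's side and insert dummy tuples into a static database to obstruct sampling. These works do not give tracking guarantees against updates that respond to the queries.

**Estimation of Slowly Changing Quantities:** Combining repeated and new sample units goes back at least to Patterson [11]. Dharangutte and Musco [6] estimate the traces of slowly changing matrices from consecutive differences. Woodruff, Zhang and Zhang [13] use a binary tree of differences, which is the source of our use of several scales. Gokhale, Khodak and Silwal [7] extend [6] to varying step sizes and to Monte Carlo integration. These guarantees concern sequences that do not react to the queries. The rate $(\delta/G)^{1/3}$ of a moving average is familiar from learning under drift [1].

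**Adversaries That See the Queries:** Kalemaj, Raskhodnikova and Varma [8] introduced property testing against an adversary that alters entries between queries. Ben-Eliezer et al. [2] added batches, fractional rates and saved budgets. Our owner is analogous to their fixed-rate adversary, and the idea of hiding the next query among many candidates appears in their testers. Their task is to test one underlying input, so the tradeoff between the size of a pool and its staleness does not arise.

Robust sampling [3] allows later stream elements to depend on the sample, but it shows every element to the sampler. Online robust mean estimation [9] corrupts a fixed fraction of the sources. Here the limit is on how fast the corruption can change, and this is what permits an error below the altered fraction $b/G$.

## 7. Conclusion and Future Work

We have determined the optimal error for tracking an aggregate over a large hidden database whose owner reads the query log. Reissuing keeps its full benefit up to about $\sqrt{\delta G}$ edits per round, and some benefit up to about $\min\{G,\sqrt G/\delta\}$. Obtaining this benefit requires returning to old queries.

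The results are theoretical, and we have neither optimized the constants nor run experiments. Open directions include (1) adapting to unknown $\delta$ and $b$, (2) finding the exact dependence on $N$ for small databases, and (3) treating skewed databases in which no level of the query tree has cells of comparable capacity.
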